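# Bayesian Networks over Learned Variables: What Finitely Many Environments Cannot Determine

Claude

*Autonomous unpublished manuscript*

When the variables of a Bayesian network are given, its marginal factorization determines its equivalence class and its compelled edges. In causal representation learning the variables are known only up to a diffeomorphism, and they are sought, together with the graph, from the distributions of finitely many environments. We prove that a marginal of $n-1$ variables can then be prescribed almost at will. Take finitely many smooth positive densities on the $n$-torus ($n\ge2$), or on $\mathbb R^n$ ($n\ge3$) under a generic condition on their tails. Any smooth positive densities of dimension $n-1$ that arise from them through a common, slightly noisy Markov kernel arise exactly through one diffeomorphism followed by dropping a coordinate. Such environments are therefore always explained by a graph with $n-1$ edges in which only one conditional distribution varies. For circle-valued variables, and for a class of graphs that includes all polytrees, we also show that a reduced marginal factorization decides which graphs generic environments can tell apart.

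## 1. INTRODUCTION

A Bayesian network represents a joint density as a product of conditional probability distributions (CPDs), one for each node of a directed acyclic graph (DAG). Different DAGs can represent the same densities. Data then determine only an equivalence class, and only the *compelled* edges, those directed alike throughout the class, can be read causally [2, 3]. Wu and Wong [1] wrote each CPD as a ratio of marginals and cancelled common factors. They showed that the resulting *intrinsic factorization* characterizes the class, and they related compelled edges to the ways in which numerators can absorb denominators. Up to a fixed affine change, its exponents are Studený's standard imset [4].

This factorization displays two kinds of information. Its maximal numerators say which variables interact, and this can be checked by differentiating the density. The factors beneath them describe integrals of the density. We ask whether the second kind survives when the variables must themselves be learned, as in causal representation learning [6].

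A single distribution does not determine such variables [7, 8], so one uses several environments. Finitely many suffice for independent variables [9]. Latent graphs can be recovered when the interventions, the mixing map or the mechanisms are suitably restricted [10, 11, 13]. Without those restrictions, Zhang, Xie, Ng and Zheng [12] recover the moral graph, under conditions of variability, faithfulness and sparsity. This leaves the question of the equivalence class.

Our results concern smooth positive densities and smooth changes of variables. On $\mathbb R^n$ they require $n\ge3$ and *separated tails*, a generic condition saying that each environment is overwhelmingly the most likely one somewhere. On the torus no such condition is needed.

1. Apart from boundary cases, the only obstruction to prescribing the marginal of $n-1$ learned variables in all environments at once is that information about the environment cannot be created (Theorem 1).
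2. Hence the environments are always explained by a DAG with $n-1$ edges in which only one CPD changes (Corollary 1). If their densities are linearly independent, any DAG on $n-1$ variables can be made to appear, with any sufficiently weak changes of mechanism (Corollary 2).
3. For sufficiently many generic environments, the least number of edges in an explanation reveals only the number of connected components of the true DAG. A DAG can be refuted by generic environments exactly when the full joint density is not one of its numerators (Theorem 2).
4. For circle-valued variables and *tight* DAGs, which include polytrees and DAGs without v-structures, a reduced factorization is a complete invariant of generic indistinguishability (Theorem 3).

Thus the moral graph in [12] cannot in general be improved to the equivalence class. Moreover, neither counting edges nor counting changed mechanisms, as the sparse mechanism shift hypothesis [6] suggests, selects the true variables without further assumptions.

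The closest mathematical precedents for Theorem 1 are the theorem of Moser [17, 18], which treats one density, and the measurable theory of eliminating randomization and transporting several measures at once [15, 16, 21]. Measurable constructions do not settle our question, because smoothness is what makes the identifiability theorems above true.

Section 2 fixes the notation. Section 3 proves Theorem 1, and Section 4 applies it to equivalence and compelled edges. Section 5 states what remains open.

## 2. BACKGROUND

Let $V=\{1,\dots,n\}$. Every variable takes values in $\mathbb X$, which is either $\mathbb R$ or the circle $\mathbb T=\mathbb R/\mathbb Z$. **Densities and CPDs are $C^\infty$ and strictly positive, and diffeomorphisms are $C^\infty$.** If $z$ has density $p$, then $h_*p$ denotes the density of $h(z)$. The *family* of a node $i$ is $fa(i)=\{i\}\cup pa(i)$.

**Definition 1.** The model $M(\mathcal D)$ of a DAG $\mathcal D$ is the set of products $\prod_i p(z_i\mid z_{pa(i)})$ of CPDs. For nonempty $S\subseteq V$ put
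$$u_{\mathcal D}(S)=\#\{i:fa(i)=S\}-\#\{i:pa(i)=S\}.$$
The *intrinsic factorization* of $\mathcal D$ is
$$p(z)=\prod_S p(z_S)^{u_{\mathcal D}(S)}.\tag{1}$$

The maximal sets occurring in Equation 1 are the maximal families, and each has exponent one.

On the torus, a density belongs to $M(\mathcal D)$ exactly when it satisfies Equation 1. The characterization in [1] also carries over: $M(\mathcal D)=M(\mathcal E)$ if and only if $u_{\mathcal D}=u_{\mathcal E}$. Indeed, the characteristic imset $c(T)=\sum_{S\supseteq T}u_{\mathcal D}(S)$ counts the nodes $i\in T$ with $T\subseteq fa(i)$, so it is 0 or 1, and it determines $u_{\mathcal D}$ by Möbius inversion [5]. The density $1+\frac12\cos(2\pi\sum_{i\in T}z_i)$ satisfies Equation 1 exactly when $c(T)=1$.

**Definition 2.** A *$k$-tuple* is a list $p=(p_1,\dots,p_k)$ of densities, one for each environment. It is *from* $\mathcal D$ if every $p_e$ lies in $M(\mathcal D)$. A DAG $\mathcal E$ *explains* $p$ if there is one diffeomorphism $h$ of $\mathbb X^n$ such that $h_*p_e\in M(\mathcal E)$ for all $e$.

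Give the lists of CPDs defining $k$-tuples from $\mathcal D$ the topology of $C^\infty$ convergence on compact sets. Positivity and normalization are $G_\delta$ conditions, so this is a Baire space. A property is *generic* if it holds on a countable intersection of dense open sets.

**Definition 3.** A $k$-tuple $q$ is a *garbling* of $p$ if some Markov kernel $K$ carries $p_e$ to $q_e$ for every $e$ [14]. It is a *strict garbling* if $K$ can be chosen so that $K(\cdot\mid x)\ge\varepsilon\bar q$ for all $x$, where $\varepsilon>0$ and $\bar q=\frac1k\sum_e q_e$.

Every garbling $q$ is a limit of the strict garblings $(1-\varepsilon)q+\varepsilon\bar q$.

**Definition 4.** A $k$-tuple on $\mathbb R^n$ has *separated tails* if
$$\sup_x\frac{p_e(x)}{p_1(x)+\dots+p_k(x)}=1\qquad\text{for every }e.$$

**Example 1.** Gaussian densities with a common covariance and affinely independent means have separated tails. This covers a linear Gaussian network observed undisturbed and under one shift intervention at each node.

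A generic tuple from any DAG also has separated tails. The condition that a given supremum exceed $1-\eta$ is open. It is dense because, in the other environments, we can depress the density of a root near a distant point and renormalize.

## 3. PRESCRIBING A MARGINAL IN SEVERAL ENVIRONMENTS AT ONCE

A small example shows what has to be constructed.

**Example 2.** The intrinsic factorization of $\mathsf a\to\mathsf c\leftarrow\mathsf b$ is
$$\frac{p(\mathsf a)\,p(\mathsf b)\,p(\mathsf{abc})}{p(\mathsf{ab})}.$$
Its only content is a condition on the integrals of $p$ along the curves on which $(\mathsf a,\mathsf b)$ is constant. When the variables are learned, we may choose these curves. If each curve wanders through the whole space, then all the integrals are nearly equal, in every environment. The difficulty is to obtain exact equality while keeping the change of variables smooth and invertible.

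On the torus we remove the error with the implicit function theorem. On $\mathbb R^n$ we push it to infinity.

### 3.1. Circle-Valued Variables

Let $\kappa(y\mid x)$ be a CPD of $y\in\mathbb T^m$ given $x\in\mathbb T^n$. Let $\kappa_i$ be its marginal on $y_{\le i}=(y_1,\dots,y_i)$, with $\kappa_0=1$. The Rosenblatt transform [19] of $\kappa$ is
$$R^0_i(x,y)=\frac{1}{\kappa_{i-1}(y_{<i}\mid x)}\int_0^{y_i}\kappa_i(y_{<i},s\mid x)\,ds .$$

Call a smooth map $R$ *monotone* if $R_i$ depends on $y$ only through $y_{\le i}$, the function $R_i-y_i$ is periodic, and $\partial R_i/\partial y_i>0$. Then $y\mapsto R$ is a diffeomorphism of $\mathbb T^m$. The map $R^0$ is monotone.

**Lemma 1.** *Let $p_1(x\mid w),\dots,p_k(x\mid w)$ be CPDs, with $w$ in a torus, that are linearly independent functions of $x$ for every $w$. Let $L>\sup\|\partial_xR^0\|$. Let $A_\lambda$ be a sequence of integer $m\times n$ matrices such that, for every nonzero $\nu\in\mathbb Z^m$,*
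$$|A_\lambda^{\top}\nu|\ge2L|\nu|\qquad\text{and}\qquad|A_\lambda^{\top}\nu|\to\infty\ \text{ as }\lambda\to\infty .$$
*For large $\lambda$ there are monotone maps $R(x,y,w)$, tending to $R^0$ in $C^\infty$, with the following property. For all $e$ and $w$, if $x$ has density $p_e(\cdot\mid w)$, then the solution $y$ of*
$$R(x,y,w)=A_\lambda x\pmod 1\tag{2}$$
*has density $q_e(y\mid w)=\int\kappa(y\mid x)\,p_e(x\mid w)\,dx$.*

*Proof.* Write $A=A_\lambda$ and $p=(p_1,\dots,p_k)$. We seek
$$R_i=R_i^0+c_i(y_{\le i},w)\cdot p(x\mid w),$$
with periodic functions $c_i$ that take values in $\mathbb R^k$ and tend to zero in $C^\infty$. Put
$$J_i=\prod_{l\le i}\frac{\partial R_l}{\partial y_l},\qquad E_\nu=\exp\!\big(2\pi\sqrt{-1}\,\nu\cdot(Ax-R)\big),$$
and regard $\mathbb Z^i$ as a subset of $\mathbb Z^m$.

Suppose that $\|\partial_xR\|\le L$ and that all derivatives of $R$ are bounded uniformly in $\lambda$. The derivative of the phase $\nu\cdot(Ax-R)$ in the direction of $A^\top\nu$ is at least $|A^\top\nu|/2$. All derivatives of the phase are $O(|A^\top\nu|)$. Repeated integration by parts therefore gives
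$$\int aE_\nu\,dx=O(|A^\top\nu|^{-N})\qquad\text{for every }N,\tag{3}$$
whenever the amplitude $a$ is bounded in $C^\infty$. The same estimate holds for every derivative in the parameters. By dominated convergence, the sum of these integrals over $\nu\ne0$ tends to zero in $C^\infty$ as $\lambda\to\infty$.

Let $\varphi$ be a smooth function on $\mathbb T^i$. Expand $\varphi\circ R_{\le i}^{-1}$ in a Fourier series and evaluate it at the first $i$ coordinates of $Ax$. This gives
$$\varphi(y_{\le i}(x))=\sum_{\nu\in\mathbb Z^i}\int\varphi\,J_iE_\nu\,dy_{\le i}.$$
Integrating against $p_e$ and using Equation 3, we find that $y_{\le i}$ has density
$$Q_{e,i}=\sum_{\nu\in\mathbb Z^i}\int p_eJ_iE_\nu\,dx .$$

Let $q_{e,i}$ be the marginal of $q_e$ on $y_{\le i}$. We choose $c_1,c_2,\dots$ in turn so that $Q_{e,i}=q_{e,i}$. Both sides equal 1 for $i=0$. Assume that $c_1,\dots,c_{i-1}$ have been chosen. Temporarily replace $c_i$ by a constant $c$ in a small closed ball about zero, on which Equation 3 applies, and define
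$$\begin{aligned}\Psi_e(y_{\le i},w,c)={}&\sum_{\nu\in\mathbb Z^{i-1}}\int p_eJ_{i-1}R_iE_\nu\,dx\\&-\sum_{\nu\in\mathbb Z^i,\ \nu_i\ne0}\int\frac{p_eJ_{i-1}E_\nu}{2\pi\sqrt{-1}\,\nu_i}\,dx-\int_0^{y_i}q_{e,i}(y_{<i},s\mid w)\,ds .\end{aligned}$$
This function is real and smooth. When $y_i$ increases by 1, it changes by $Q_{e,i-1}-q_{e,i-1}=0$, so it is periodic. If a function $c_i(y_{\le i},w)$ is substituted for $c$, the total derivative of $\Psi_e$ in $y_i$ is $Q_{e,i}-q_{e,i}$. It is therefore enough to solve $\Psi=0$.

As $\lambda\to\infty$, the terms with $\nu\ne0$ vanish and $J_{i-1}\to\kappa_{i-1}$. Also
$$\int p_e\kappa_{i-1}R_i^0\,dx=\int_0^{y_i}q_{e,i}\,ds .$$
Hence $\Psi$ tends in $C^\infty$ to $\Gamma c$, where $\Gamma_{ef}=\int p_ep_f\kappa_{i-1}\,dx$. This Gram matrix is invertible for all $(y,w)$.

For large $\lambda$, the map $c\mapsto c-\Gamma^{-1}\Psi$ is thus a contraction of the ball. Its unique fixed point $c_i(y_{\le i},w)$ is periodic. By the implicit function theorem it is smooth and tends to zero in $C^\infty$. In particular, $R$ is monotone for large $\lambda$. ∎

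### 3.2. Real-Valued Variables

In this subsection $n\ge3$ and $k\ge2$. We fix a tuple $p$ on $\mathbb R^n$ with separated tails, and a strict garbling $q$ of $p$ on $\mathbb R^{n-1}$.

Greene and Shiohama [18] proved that any two smooth positive probability densities on a connected oriented manifold are related by a diffeomorphism. We may therefore work on $Y=(0,1)^{n-1}$ and $Q=Y\times(0,1)$, with $\bar p=1$ and $\bar q=1$. Then
$$\ell^0=p/k\qquad\text{and}\qquad g=q/k$$
take probability vectors as values, and $g_e\ge\varepsilon/k$. Our goal is a volume-preserving diffeomorphism $\Phi$ of $Q$ with
$$\int_0^1\ell^0(\Phi(y,t))\,dt=g(y)\qquad\text{for all }y\in Y.\tag{4}$$

Below, $\ell$ denotes any composition of $\ell^0$ with a volume-preserving diffeomorphism of $Q$. Since the tails are separated, each $\ell_e$ comes arbitrarily close to 1 outside any compact set.

Fix $0<a<\varepsilon/k$. Choose $0<\eta<a/2$ so small that the following holds.

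> $(*)$ If probability vectors $m_1,\dots,m_k$ satisfy $(m_j)_j\ge1-2\eta/a$, then they are linearly independent, and every probability vector with entries at least $a$ is a convex combination of them with weights at least $a/2$.

A *box* is a set $B=I\times J\subset Q$ that is a product of closed intervals with dyadic endpoints, where $I\subset Y$ and $J\subset(0,1)$. We shall fix $\Phi$ on larger and larger boxes.

**Definition 5.** The *deficit* of $(\ell,B)$ is
$$d(y)=\frac{g(y)-\int_J\ell(y,t)\,dt}{1-|J|}\quad(y\in I),\qquad d(y)=g(y)\quad(y\notin I).$$
Put $\Omega=Q\setminus B$. The pair $(\ell,B)$ is *good* if
$$\inf_{y,e}d_e(y)>a\qquad\text{and}\qquad\int_\Omega\big(1-\max_e\ell_e\big)<\eta|\Omega| .$$

The deficit is the average still required on the part of a fiber outside $B$. Regarding it as a function on $\Omega$, we have $\int_\Omega d=\int_\Omega\ell$.

A *plan* is a measure $\gamma$ on $\Omega\times\Omega$ whose two marginals are Lebesgue measure and which satisfies
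$$\int_{x\in\Omega}\ell(x)\,\gamma(dx,dx')=d(x')\,dx' .$$
It is *strict* if it dominates a positive multiple of $dx\,dx'$. For $\ell^0$ and the empty box, the garbling kernel gives the strict plan $dx\,K(dy\mid x)\,dt$.

**Lemma 2.** *Every good pair has a strict plan.*

*Proof.* Partition $\Omega$ into sets $\Omega_j$ on which $\ell_j$ is a largest entry of $\ell$. Let $m_j$ be the mean of $\ell$ on $\Omega_j$. We have
$$a|\Omega|\le\int_\Omega d_j=\int_\Omega\ell_j\le|\Omega_j|+\eta|\Omega| .$$
Hence $|\Omega_j|\ge a|\Omega|/2$, and so $(m_j)_j\ge1-2\eta/a$.

By $(*)$ we can write $d=\sum_j\alpha_jm_j$ with weights $\alpha_j\ge a/2$. Integrating over $\Omega$ and using linear independence gives $\int_\Omega\alpha_j=|\Omega_j|$. Thus $\sum_j|\Omega_j|^{-1}1_{\Omega_j}(x)\alpha_j(x')$ is the density of a strict plan. ∎

The next lemma, and the approximation of plans by permutations of cubes, are standard devices; compare [20].

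**Lemma 3.** *Consider finitely many disjoint closed cubes in a connected open subset of $\mathbb R^n$, $n\ge2$. Any permutation of them by translations extends to a volume-preserving diffeomorphism compactly supported in that set.*

*Proof.* Shrink slightly larger cubes towards their centers, move the small copies along paths without collisions, and expand them again. By isotopy extension, we obtain a compactly supported diffeomorphism that is the required translation near each cube.

Its Jacobian minus 1 has integral zero and is compactly supported in the complement of the cubes, which is connected. It is therefore the divergence of a field compactly supported there. Moser's flow [17], built from this field, corrects the Jacobian to 1. ∎

**Lemma 4.** *Suppose that $(\ell,B)$ is good, or that $\ell=\ell^0$ and $B$ is empty. For every compact $C\subset Q$ there are a volume-preserving diffeomorphism $\psi$ of $Q$ and a box $B'\supseteq B\cup C$ such that $\psi$ is the identity on $B$, $\psi(B')\supseteq C$, and $(\ell\circ\psi,B')$ is good.*

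*Proof.* By continuity, there is a box $B_0$ containing $B$ in its interior such that $(\ell,B_0)$ is still good. If $B$ is empty, take $B_0$ empty. Let $\Omega$, $d$ and a strict plan $\gamma$ refer to $B_0$. Enlarge $C$ to a box containing $B_0$ in its interior.

*Step 1: Supply the outer region from outside $C$.* Choose dyadic cubes $Z_j\subset Q\setminus C$ on which $\ell_j>1-\eta/2$. Let $m_j$ be the mean of $\ell$ on $Z_j$, and use $(*)$ to write $d=\sum_j\alpha_jm_j$.

Choose a box $B_1$ containing $C$ and the $Z_j$ in its interior. Put $O=Q\setminus B_1$ and $W=B_1\setminus B_0$, and let
$$\gamma_O=\sum_j|Z_j|^{-1}1_{Z_j}(x)\,\alpha_j(x')1_O(x')\,dx\,dx' .$$
Let $\sigma$ and $\sigma'$ be the first marginals of $\gamma|_{\Omega\times O}$ and $\gamma_O$. Both have mass $|O|$, and the integral of $\ell$ against either is $\int_Od$. Consequently
$$\gamma'=\gamma|_{\Omega\times W}+\gamma_O+(\sigma-\sigma')\otimes\frac{1_W\,dx'}{|W|}$$
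satisfies the equations of a plan.

The density of $\sigma'$ tends uniformly to zero as $|O|\to0$. Since $\gamma$ is strict, we can fix $B_1$ so large that $\gamma'\ge0$. The plan $\gamma'$ supplies $O$ only from the cubes $Z_j$.

*Step 2: Approximate the plan by diffeomorphisms.* Tile $\Omega$ by small dyadic cubes compatible with all the chosen boxes and cubes. The masses that $\gamma'$ assigns to pairs of tiles form, after scaling, a doubly stochastic matrix. By Birkhoff's theorem, it is a convex combination of permutation matrices supported within its support. Round the weights to dyadic rationals, subdivide the tiles, and apply each permutation to the corresponding fraction of the subcubes.

We obtain a permutation $\tau$ of the subcubes, acting by translations, that sends $O$ into $\bigcup_jZ_j$. As the mesh and the rounding error tend to zero, the image of $dx'$ under $x'\mapsto(\tau x',x')$ tends weakly to $\gamma'$.

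Extend the restriction of $\tau$ to $O$ to a permutation $\tau_1$ of the subcubes outside $C$. Then $\tau_2=\tau_1^{-1}\tau$ moves only subcubes of $W$. Shrink all subcubes slightly. Apply Lemma 3 to $\tau_1$ in $Q\setminus C$ and to $\tau_2$ in the interior of $W$, and compose the results.

This gives volume-preserving diffeomorphisms $\phi$ that fix $B_0$ pointwise, satisfy $\phi(B_1)\supseteq C$, and agree with $\tau$ off a set of arbitrarily small volume. Along a sequence of them,
$$\ell\circ\phi\to f\quad\text{weakly-}*\text{ in }L^\infty(Q),\tag{5}$$
where $f=\ell$ on $B_0$ and $f=d$ on $\Omega$. Moreover, the part of $O$ that is not sent into $\bigcup_jZ_j$ has volume tending to zero.

*Step 3: Control every fiber.* Fix a box $B'=I'\times J'$ containing $B_1$ in its interior. Choose a smooth function $\chi$, compactly supported in $Q\setminus B$, that equals 1 near $B'\setminus\operatorname{int}B_0$. Put $m=n-1\ge2$. For $v\in\mathbb R^m$ define a vector field in the $y$ directions by
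$$(\xi_v)_i=\frac1{m-1}\sum_j\frac{\partial}{\partial y_j}\big[\chi(y,t)(v_iy_j-v_jy_i)\big].$$
It is divergence free, and it equals $v$ wherever $\chi$ is locally 1. Set
$$v(t)=\rho\,(\sin Nt,\sin N^2t,\dots,\sin N^mt).$$
Let $\theta$ act on the slice at height $t$ by the time-one flow of $\xi_{v(t)}$. Then $\theta$ preserves volume, fixes $B$, and moves points by $O(\rho)$ uniformly in $N$.

For small $\rho$ and any $(y,t)\in B'$, either $\theta(y,t)=(y+v(t),t)$, or both of these points lie in $B_0$, where $\ell\circ\phi=\ell$. Hence
$$\ell\phi\theta(y,t)-\ell\phi(y+v(t),t)\to0\qquad\text{as }\rho\to0,$$
uniformly on $B'$ and uniformly in $\phi$ and $N$.

As $N\to\infty$, the angles $Nt,\dots,N^mt$ become jointly uniform and independent of $t$, by Weyl's criterion. The limiting law of $v(t)$ is a product of arcsine laws, so it has a symmetric integrable density $\omega$. Letting first $N\to\infty$ and then using Equation 5, we get
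$$\begin{aligned}\int_{J'}\ell\phi(y+v(t),t)\,dt&\longrightarrow\int\!\!\int_{J'}\omega(v)\,\ell\phi(y+v,t)\,dt\,dv\\&\longrightarrow(\omega*g)(y)-(1-|J'|)(\omega*d)(y).\end{aligned}$$
Both limits are uniform on $I'$. For the first, this follows from equicontinuity. For the second, it follows because the relevant translates of $\omega$ form a compact subset of $L^1$.

Now choose $\rho$, then $\phi$, then $N$, and put $\psi=\phi\circ\theta$. Since $g$ is continuous, the deficit of $(\ell\circ\psi,B')$ on $I'$ can be made arbitrarily close to $\omega*d$. Off $I'$ it equals $g$. Its infimum therefore exceeds $a$.

For small $\rho$ we also have $\theta(Q\setminus B')\subseteq O$. This gives $\psi(B')\supseteq\phi(B_1)\supseteq C$. It also shows that $\psi$ sends all but an arbitrarily small part of $Q\setminus B'$ into $\bigcup_jZ_j$, where $1-\max_e\ell_e<\eta/2$. The new pair is good. ∎

### 3.3. The Main Theorem

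**Theorem 1.** *Let $p$ be a $k$-tuple on $\mathbb X^n$, and let $q$ be a strict garbling of $p$ on $\mathbb X^{n-1}$. Assume either that*

(a) *$\mathbb X=\mathbb T$ and $n\ge2$, or that*

(b) *$\mathbb X=\mathbb R$, $n\ge3$, and $p$ has separated tails.*

*Then there is a diffeomorphism $h$ of $\mathbb X^n$ such that, for every $e$, the marginal of $h_*p_e$ on the first $n-1$ coordinates is $q_e$.*

*Proof.* (a) Write the garbling kernel as $(1-\varepsilon)K'+\varepsilon\bar q$ with $0<\varepsilon<1$. Both garbling and taking a marginal are linear, so it suffices to treat a maximal linearly independent subset of the $p_e$. Choose smooth functions $b_j$ with $\int p_eb_j=\delta_{ej}$.

Mollify $K'$ in $y$, and then on a much finer scale in $x$. Since $K'p_e$ has a continuous density, this gives a smooth kernel $K''$ for which the errors $r_e=K'p_e-K''p_e$ are uniformly small. Then
$$\kappa(y\mid x)=(1-\varepsilon)\Big[K''(y\mid x)+\sum_jr_j(y)b_j(x)\Big]+\varepsilon\bar q(y)$$
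is a smooth positive CPD carrying $p_e$ to $q_e$.

Apply Lemma 1, without $w$, to
$$Ax=(\lambda x_1+x_2,\ \dots,\ \lambda x_{n-1}+x_n).$$
Here $|A^\top\nu|\ge(\lambda-1)|\nu|$ for all real $\nu$. We obtain a smooth map $y(x)$ with the required distributions.

It remains to complete $y$ to a diffeomorphism. Replace $R$ in Equation 2 by $(1-s)y+sR$, where $0\le s\le1$, and call the solution $y^s(x)$. Each $y^s$ is a submersion, because $A-s\,\partial_xR$ has full row rank for large $\lambda$. Choose smooth vector fields $X_s$ with $Dy^s\,X_s=-\partial_sy^s$. Their flow $\phi_s$ satisfies $y^s\circ\phi_s=y^0=A$. The map $x\mapsto(Ax,x_1)$ is an automorphism of $\mathbb T^n$, and its composition with $\phi_1^{-1}$ is the required $h$.

(b) For $k=1$ this is the theorem of Greene and Shiohama. Otherwise, let compact sets $C_1\subset C_2\subset\cdots$ have interiors exhausting $Q$. Start with the identity $\Phi_0$ and the empty box. At stage $j$, apply Lemma 4 to $\ell^0\circ\Phi_{j-1}$ and the compact set $C_j\cup\Phi_{j-1}^{-1}(C_j)$. Put $\Phi_j=\Phi_{j-1}\circ\psi$, and call the new box $I_j\times J_j$.

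All later maps agree with $\Phi_j$ on this box. Both the box and its image contain $C_j$. Thus the $\Phi_j$ stabilize on compact sets to a volume-preserving diffeomorphism $\Phi$ of $Q$ onto $Q$.

The deficit of a good pair is a probability vector. For $y\in I_j$ we therefore have
$$\Big|g_e(y)-\int_{J_j}\ell^0_e(\Phi(y,t))\,dt\Big|\le1-|J_j| .$$
Letting $j\to\infty$ proves Equation 4. Take $h=\Phi^{-1}$ and undo the initial normalizations. ∎

**Remark 1.** The marginals obtained from any $h$ form a garbling of $p$. Theorem 1 thus determines the attainable marginals apart from garblings that are not strict. Also, $n-1$ cannot be replaced by $n$, since a diffeomorphism cannot make two different densities equal.

**Remark 2.** Some tail condition is needed on $\mathbb R^n$. The density of $N(0,2I)$ exceeds that of $N(0,I)$ outside a ball. For any diffeomorphism $h$, the set $\{h_1>s\}$ misses that ball when $s$ is large. Hence $h_1$ cannot have the same distribution in both environments.

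The *inward star* is the DAG with the edges $i\to n$ for $i<n$.

**Corollary 1.** *Under either assumption of Theorem 1, the inward star explains $p$. The roots can be taken uniform on $\mathbb T$, or standard normal on $\mathbb R$, in every environment, so that only the CPD of node $n$ changes.*

*Proof.* A tuple with equal members is a strict garbling of every tuple. Apply Theorem 1 to such a tuple of product densities, and take $h_*p_e/q_e$ as the last CPD. ∎

**Corollary 2.** *Under either assumption of Theorem 1, suppose that the $p_e$ are linearly independent. There is a $\delta>0$, depending only on $p$, with the following property. For every DAG $\mathcal D_0$ on $n-1$ nodes and every $k$-tuple $q$ from $\mathcal D_0$ with $|q_e/q_1-1|\le\delta$, some diffeomorphism gives the first $n-1$ variables exactly the densities $q_e$.*

*Proof.* Choose bounded functions $b_j$ with $\int p_eb_j=\delta_{ej}$, and put
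$$K(y\mid x)=q_1(y)+\sum_j\big(q_j(y)-q_1(y)\big)b_j(x).$$
This kernel carries $p_e$ to $q_e$. For small $\delta$ it is at least $q_1/2\ge\bar q/4$. ∎

Separated tails imply the linear independence assumed here. Thus a single downstream variable whose mechanism is free to vary lets the other variables display any graph, any compelled edges that a graph can have, and any pattern of weak interventions.

## 4. AN APPLICATION TO EQUIVALENCE AND COMPELLED EDGES

### 4.1. The Maximal Numerators Remain Visible

Let $\Sigma(\mathcal D)$ be the collection of all subsets of families of $\mathcal D$. The next lemma is a higher-order form of the mixed-derivative argument in [9, 12, 13].

**Lemma 5.** *Let $k\ge\binom{2n}{n}$. A generic $k$-tuple from $\mathcal D$ has the following property. Whenever $\mathcal E$ explains it through $z'=h(z)$, the nodes of $\mathcal E$ can be renamed so that $\Sigma(\mathcal D)\subseteq\Sigma(\mathcal E)$. If $|\Sigma(\mathcal E)|\le|\Sigma(\mathcal D)|$, then in addition $z_F$ is a function of $z'_F$ for every maximal family $F$.*

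*Proof.* Put $r_e=\log(p_e/p_1)$. At a fixed point, consider the Taylor polynomials of degree $n$ of all sums $\sum_if_i(z_{fa(i)})$. They form a space of dimension at most $\binom{2n}{n}$.

The Taylor polynomial of a CPD can be perturbed freely, with normalization restored elsewhere in the range of its child. Hence the polynomials of $1,r_2,\dots,r_k$ span this space for a dense open set of tuples. Generically they do so at every point of a fixed countable dense set.

Density ratios are unaffected by Jacobians. For $T\notin\Sigma(\mathcal E)$, the operator $\prod_{i\in T}\partial/\partial z_i'$ therefore annihilates every $r_e$. By spanning and continuity, it annihilates every locally defined smooth function of $z_F$, for each family $F$ of $\mathcal D$.

Apply it at a point $z^0$ to $(\xi\cdot(z_F-z_F^0))^{|T|}$. We obtain
$$\prod_{i\in T}\xi\cdot\frac{\partial z_F}{\partial z'_i}=0\qquad\text{for all }\xi,$$
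so one of the vectors $\partial z_F/\partial z_i'$ vanishes. Thus the set $S_F=\{i:\partial z_F/\partial z'_i\ne0\}$ belongs to $\Sigma(\mathcal E)$ at every point.

A nonzero term of the Jacobian determinant gives a permutation $\pi$ with $\pi(F)\subseteq S_F$ for all $F$, throughout a neighborhood of the point. This proves the first assertion.

If $|\Sigma(\mathcal E)|\le|\Sigma(\mathcal D)|$, then $\pi$ maps $\Sigma(\mathcal D)$ onto $\Sigma(\mathcal E)$. For maximal $F$ it follows that $S_F=\pi(F)$. So $S_F$ is locally constant, and hence constant. ∎

**Theorem 2.** *Let $\mathbb X$ be $\mathbb R$ or $\mathbb T$, let $n\ge3$, and let $k\ge\binom{2n}{n}$.*

(a) *A generic $k$-tuple from a complete DAG is explained by $\mathcal E$ if and only if $p(z_V)$ is a numerator of the intrinsic factorization of $\mathcal E$.*

(b) *If $\mathcal D$ has $c$ connected components, then the least number of edges in a DAG explaining a generic $k$-tuple from $\mathcal D$ is $n-c$. It is attained by a disjoint union of inward stars.*

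*Proof.* (a) If $p(z_V)$ is a numerator, then $\mathcal E$ contains an inward star, and Corollary 1 applies. The converse is Lemma 5.

(b) Apply Corollary 1 to each component with at least three nodes. Smaller components are already inward stars. For the lower bound, Lemma 5 places each component of $\mathcal D$ inside a component of the explaining DAG. That DAG has at most $c$ components, and so at least $n-c$ edges. ∎

The DAGs with the numerator $p(z_V)$ are exactly those whose moral graph is complete. By Corollary 1, each explains generic tuples from all the others, whatever their skeletons and v-structures.

### 4.2. The Reduced Factorization

For the rest of this section, $\mathbb X=\mathbb T$. We now carry out the construction beneath each maximal numerator separately.

**Example 3.** The network used to illustrate compelled edges in [1] has the factorization
$$p(\mathsf a)p(\mathsf b)p(\mathsf c|\mathsf a)p(\mathsf d|\mathsf a)p(\mathsf e|\mathsf{bc})p(\mathsf f|\mathsf c)p(\mathsf g|\mathsf e)p(\mathsf h|\mathsf{ef})p(\mathsf i|\mathsf{ef}).$$
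The edge $\mathsf c\to\mathsf e$ is compelled by the factors $p(\mathsf b)p(\mathsf{bce})/p(\mathsf{bc})$. However, $\mathsf b$ belongs to only one maximal family, so Lemma 5 does not prevent it from being mixed with $\mathsf c$ and $\mathsf e$. We shall see that this freedom makes those factors indistinguishable from $p(\mathsf{bce})/p(\mathsf c)$.

Call a node *private* if it belongs to exactly one maximal family.

**Definition 6.** For each maximal family $F=fa(j)$, let $P_F$ be the largest set of private parents of $j$ all of whose children lie in $P_F\cup\{j\}$. Put $W_F=pa(j)\setminus P_F$. The DAG $\mathcal D^*$ is obtained by making the following changes for every $F$.

1. Give $j$ the parent set $W_F$.
2. Order $P_F$, and give each of its members the parent set consisting of $W_F$, $j$, and the earlier members.

The intrinsic factorization of $\mathcal D^*$ is the *reduced factorization* of $\mathcal D$.

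The blocks $P_F\cup\{j\}$ are disjoint, and no node outside a block has a parent in $P_F$. Thus $\mathcal D^*$ is acyclic and has the same maximal families as $\mathcal D$. The two DAGs have the same edges between non-private nodes.

Algebraically, the CPDs of a block are replaced by $p(z_F)/p(z_{W_F})$. Their product is already a conditional density of the block given $z_{W_F}$, so $M(\mathcal D)\subseteq M(\mathcal D^*)$.

Let $cl(i)$ be the intersection of the maximal families containing $i$. Call a set $S$ *closed* if $cl(i)\subseteq S$ for all $i\in S$. Call a diffeomorphism *triangular* if its $i$th coordinate depends only on $z_{cl(i)}$, for every $i$.

**Lemma 6.** *Let $\mathcal G$ be a DAG with the same maximal families as $\mathcal D$ and with $M(\mathcal G)\subseteq M(\mathcal D^*)$. For every $k$, a generic $k$-tuple from $\mathcal G$ is explained by $\mathcal D$ through a triangular diffeomorphism that changes only private variables. For $k=1$ this holds without exception.*

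*Proof.* Consider a maximal family $F=fa(j)$ of $\mathcal D$ with $m=|P_F|\ge1$, and write $w=z_{W_F}$. Suppose that the functions $p_e(z_{P_F},z_j\mid w)$ are linearly independent for every $w$. This is automatic when $k=1$.

Apply Lemma 1 with $\kappa=1$, $L=1/2$, and
$$A(z_{P_F},z_j)=z_{P_F}+z_j\,(\lambda,\lambda^2,\dots,\lambda^m).$$
For fixed $(z_j,w)$, the map $z_{P_F}\mapsto y$ is $C^1$-close to a translation, so it is a diffeomorphism. Replace $z_{P_F}$ by $y$.

In every environment $y$ is uniform given $w$. The conditional density of the block is therefore a product of uniform CPDs for $P_F$ and a CPD for $j$ given $(y,w)$. No other factor involves $z_{P_F}$. Making this replacement in all blocks carries the tuple into $M(\mathcal D)$.

It remains to show that the linear independence is generic. It is an open condition by compactness. Let $j'$ be the node whose family in $\mathcal G$ is $F$, and choose $i\ne j'$ in the block $P_F\cup\{j\}$. Take distinct points $s_1,\dots,s_{k+n}$ of $\mathbb T$ and smooth functions $\beta_l$ with $\beta_l(s_{l'})=\delta_{ll'}$. In environment $e$, add to the CPD of $j'$ the small perturbation
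$$\sum_l\beta_l(z_i)\,(a_{el}\cos2\pi z_{j'}+b_{el}\sin2\pi z_{j'}).$$

Evaluate $p_e(z_F)$ at $z_i=s_l$ and $z_{W_F}=w$, with the remaining coordinates zero. For each $w$, the resulting $k\times(k+n)$ matrix is a surjective affine function of $(a,b)$. Matrices of rank less than $k$ form a finite union of manifolds of codimension at least $n+1$, which exceeds the dimension of $w$. By Sard's theorem, almost every $(a,b)$ avoids them for all $w$. ∎

**Definition 7.** A DAG is *tight* if every set occurring in its reduced factorization is closed.

**Example 4.** The following DAGs are tight.

- *DAGs in which some node has $n-1$ parents.* The reduced factorization is $p(z_V)$.
- *DAGs without v-structures.* Each family is complete, so the CPDs of a block already multiply to $p(z_F)/p(z_{W_F})$. The sets that occur are maximal cliques and intersections of maximal cliques.
- *DAGs whose skeleton has no cycle of length three or four, including all polytrees.* The family of each non-root is maximal, and $P_F$ consists of the roots whose only child is $j$. Every other node $i$ with a child lies in two maximal families meeting only in $i$, so $cl(i)=\{i\}$.

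The DAG consisting of two roots with two common children is not tight.

**Lemma 7.** *The inverse of a triangular diffeomorphism is triangular. If $\mathcal D$ is tight, then triangular diffeomorphisms preserve $M(\mathcal D^*)$.*

*Proof.* The relation $j\in cl(i)$ is a preorder. Matrices supported on it form an algebra that contains the inverses of its invertible members. Applying this to Jacobian matrices proves the first assertion.

A triangular diffeomorphism therefore induces a diffeomorphism of the variables in each closed set $S$. Its Jacobian determinant is the product of the diagonal-block determinants over the classes of the preorder contained in $S$.

The sets containing a given class have total exponent 1 in the reduced factorization, because $c(\{i\})=1$. The Jacobian factors on the two sides of Equation 1 thus agree, and the equation is preserved. ∎

### 4.3. An Algebraic Characterization of Indistinguishable DAGs

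**Theorem 3.** *Let the variables be circle-valued, and let $\mathcal D$ and $\mathcal E$ be tight DAGs on $n$ nodes.*

(a) *If their reduced factorizations agree up to renaming the nodes, then for every $k$ each explains a generic $k$-tuple from the other.*

(b) *Otherwise, for every $k\ge\binom{2n}{n}$, one of them fails to explain a generic $k$-tuple from the other.*

*Proof.* (a) After renaming, $M(\mathcal D^*)=M(\mathcal E^*)$ and the maximal families coincide. Apply Lemma 6 in both directions.

(b) Call a tuple from $\mathcal D$ *revealing* if it has the property in Lemma 5 and $p_1\notin M(\mathcal G)$ for every DAG $\mathcal G$ with $M(\mathcal D)\not\subseteq M(\mathcal G)$.

The second condition is open. To see that it is dense, interpolate linearly between the CPDs of $p_1$ and those of a density in $M(\mathcal D)\setminus M(\mathcal G)$. At a suitable point $z$, Equation 1 for $\mathcal G$ becomes a nontrivial polynomial equation in the interpolation parameter after denominators are cleared. Hence revealing tuples are generic.

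Suppose that each DAG explains some revealing tuple from the other. Lemma 5 gives $|\Sigma(\mathcal D)|=|\Sigma(\mathcal E)|$. Consider the explanation $h$ of the tuple $p$ from $\mathcal D$. After renaming as in Lemma 5, the maximal families coincide and $h^{-1}$ is triangular.

Since $h_*p_1\in M(\mathcal E)\subseteq M(\mathcal E^*)$, Lemma 7 gives $p_1\in M(\mathcal E^*)$. The tuple is revealing, so $M(\mathcal D)\subseteq M(\mathcal E^*)$.

By Lemma 6 with $k=1$, every member of $M(\mathcal D^*)$ is carried into $M(\mathcal D)$ by a triangular diffeomorphism. Another use of Lemma 7 gives
$$M(\mathcal D^*)\subseteq M(\mathcal E^*).\tag{6}$$
By symmetry, $M(\mathcal E^*)\subseteq\pi M(\mathcal D^*)$ for some permutation $\pi$ of the nodes. As $\pi$ has finite order, both inclusions are equalities. The reduced factorizations therefore agree. ∎

**Corollary 3.** *Let the variables be circle-valued, let $\mathcal D$ be tight, and let $i\to j$ be an edge of $\mathcal D$ between non-private nodes.*

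(a) *Suppose that the edge is compelled in $\mathcal D^*$, and take a generic $k$-tuple from $\mathcal D$ with $k\ge\binom{2n}{n}$. In every explanation by a tight DAG with the same reduced factorization up to renaming, the edge $i\to j$ is present once the nodes are named as in Lemma 5.*

(b) *Suppose that the edge is reversible in $\mathcal D^*$. Then there is a DAG containing $j\to i$ whose generic $k$-tuples, for every $k$, are explained by $\mathcal D$ without changing any non-private variable.*

*Proof.* (a) Let $\mathcal E$ be the explaining DAG. The preceding proof gives Equation 6. This is an equality because the two models differ only by a permutation. Hence $\mathcal E^*$ is equivalent to $\mathcal D^*$ and contains $i\to j$. So does $\mathcal E$, since both nodes are non-private.

(b) Choose a DAG equivalent to $\mathcal D^*$ that contains $j\to i$, and apply Lemma 6. ∎

**Example 5.** The reduced factorization of the network in Example 3 is
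$$\frac{p(\mathsf{ac})p(\mathsf{ad})p(\mathsf{bce})p(\mathsf{cf})p(\mathsf{eg})p(\mathsf{efh})p(\mathsf{efi})}{p(\mathsf a)\,p(\mathsf c)^2\,p(\mathsf e)\,p(\mathsf{ef})^2},$$
and the network is tight. Of its seven compelled edges, only the four entering $\mathsf h$ and $\mathsf i$ remain compelled in $\mathcal D^*$.

Lemma 5 identifies $\mathsf c$ and $\mathsf e$ individually, up to reparametrization, in every explanation that minimizes $|\Sigma|$. Nevertheless, generic environments from a suitable network containing $\mathsf e\to\mathsf c$ are explained exactly by the network of Example 3, in which $\mathsf c\to\mathsf e$ is compelled.

## 5. CONCLUSION

With finitely many environments, one spare dimension suffices to replace any strict garbling between smooth positive densities by a smooth invertible change of variables and a projection. This holds on the torus for $n\ge2$, and on $\mathbb R^n$ for $n\ge3$ when the tails are separated. The maximal numerators of the intrinsic factorization remain visible, but factors beneath them can be created by the choice of variables. For tight DAGs on circle-valued variables, the reduced factorization records exactly what generic environments can distinguish.

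We have not classified DAGs that are not tight. Nor do we claim Theorem 3 for real-valued variables, since Lemma 6 winds one variable around a circle. The diffeomorphisms constructed here oscillate rapidly, and our results do not exclude identification under quantitative restrictions on the mixing map or the mechanisms.
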